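\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Climbing by Splits and Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Serra and Kiran that the minimum cuts
of a climbing energy increase with the scale. It needs no lemma and no
induction, and it uses each axiom once. The converse, read literally, is false.
We prove instead that a finite sequence of cuts is increasing exactly when it
is the sequence of minimum cuts of some climbing energy.
\end{abstract}

\section{Introduction}

This note concerns Theorem 12 of J.~Serra and B.~R.~Kiran \cite{SK}, which
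carries over to non-additive energies a result of L.~Guigues \cite{G,GCL}.
(For decision trees, the additive case appears in \cite{BFOS}.) A hierarchy of
partitions is given, with a sequence of energies, each of which selects a
minimum cut. Two questions arise:

\begin{enumerate}
\item why do the minimum cuts increase when the energies satisfy the three
``climbing'' axioms?

\item in what sense are these axioms necessary?
\end{enumerate}

The answer of \cite{SK} to the first question has two stages. A top-down
proposition (Proposition 7 there) shows that the minimum cut induces minimum
cuts on the sub-hierarchies it meets. The minimum cuts of two scales are then
compared by contradiction. Guigues, for his part, goes through a dynamic
program, and the later work of Kiran and Serra \cite{KS14,KS15} develops
singular energies and an ``energetic lattice'' of cuts.

We start from the other end. We write down a sequence of cuts which is
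increasing by construction, and observe that any other cut can be split or
merged somewhere at no cost, so that it cannot be the only minimizer. This
observation replaces the top-down proposition, and neither a dynamic program
nor a lattice is needed.

The sequence itself is not new. For separable energies it is Guigues'
description of the optimal cuts (see also \cite[Section 2]{PB}), and it
underlies the algorithm of \cite[Section 5]{SK}. The energetic lattice leads to
the same description, and to its monotonicity.\footnote{What is said here of
\cite{KS14,KS15} relies on their abstracts and on recollection. Only the proof
in \cite{SK} has been compared with ours step by step.} Exchanging one piece of
a cut is standard too, and occurs in \cite{SK}. What we add is the direct
verification by two moves. The proof in \cite{SK} is not long; the gain lies in
the stage removed, and in the fact that the same two moves also work in the
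presence of ties when the nodes are finite in number.

Sections 2 and 3 fix the definitions, and Section 4 proves the theorem. Section
5 deals with the second question. The ``only if'' of \cite{SK} is supported
there by one example, showing that scale increasingness cannot be dropped. We
show that the literal implication fails, and prove a converse which yields all
such examples at once. Section 6 illustrates the case of ties.

\section{Hierarchies and cuts (reminder)}

A \emph{partial partition} of a non-empty set $E$ is a partition of a subset of
$E$, called its support. We write $\sigma\sqcup\rho$ for the union of two
partial partitions with disjoint supports. For partitions of the same set,
$\pi\leq\pi'$ means that each class of $\pi$ lies in a class of $\pi'$.

A \emph{hierarchy} $H$ is a finite chain $\pi_0\leq\dots\leq\pi_n=\{E\}$ of
partitions of $E$. The set $E$ may be infinite. The classes of the $\pi_i$ are
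the \emph{nodes}, and those of $\pi_0$ are the \emph{leaves}. Two nodes are
nested or disjoint, and the nodes containing a given point form a finite chain
which starts from a leaf.

A \emph{cut} of a node $S$ is a partition of $S$ into nodes, and $\Pi(S)$ is
the set of these cuts. The only cut of a leaf $S$ is $\{S\}$. When no node is
specified, a cut is a cut of $E$.

\section{Climbing energies}

An \emph{energy} $\omega$ is a non-negative function defined on all partial
partitions, or only on the cuts of the nodes. We write $\omega(S)$ for
$\omega(\{S\})$. The axioms below are those of \cite[Definition 11]{SK}.

\begin{definition}
A family $\{\omega^j,\ 1\leq j\leq p\}$ of energies is \emph{climbing} when it
has the following properties for every $j$.

\begin{itemize}
\item[i)] \emph{$h$-increasingness.} If $\sigma$ and $\tau$ have the same
support, disjoint from that of $\rho$, then, whenever the terms are defined,
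\[
\omega^j(\sigma)\leq\omega^j(\tau)\quad\Rightarrow\quad
\omega^j(\sigma\sqcup\rho)\leq\omega^j(\tau\sqcup\rho).
\]

\item[ii)] \emph{Single minimum cutting.} For each node $S$, either $\{S\}$
minimizes $\omega^j$ on $\Pi(S)$, or $\omega^j$ has exactly one minimizer on
$\Pi(S)$. The \emph{minimum cut} $\pi^{j*}(S)$ is $\{S\}$ in the first case and
that minimizer in the second. We put $\pi^{j*}=\pi^{j*}(E)$.

\item[iii)] \emph{Scale increasingness.} For each node $S$, each
$\sigma\in\Pi(S)$ and each $k\geq j$,
\[
\omega^j(S)\leq\omega^j(\sigma)\quad\Rightarrow\quad
\omega^k(S)\leq\omega^k(\sigma).
\]
\end{itemize}
\end{definition}

\section{The hierarchy of minimum cuts}

Call a node $S$ \emph{$j$-stable} when $\omega^j(S)\leq\omega^j(\sigma)$ for
all $\sigma\in\Pi(S)$.

\begin{theorem}
\label{main}For a climbing family, the classes of $\pi^{j*}$ are the maximal
$j$-stable nodes, and the minimum cuts form a uniquely determined chain
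\begin{equation}
\pi^{1*}\leq\pi^{2*}\leq\dots\leq\pi^{p*}. \label{chain}
\end{equation}
\end{theorem}

\begin{proof}
The leaves are $j$-stable, so the maximal $j$-stable nodes form a cut $\mu^j$.
By iii), a $j$-stable node is $k$-stable for $k\geq j$, whence
$\mu^j\leq\mu^k$. It remains to see that $\pi^{j*}=\mu^j$.

Any cut $\pi\neq\mu^j$ admits one of two moves.

\begin{itemize}
\item \emph{Split.} If some class of $\pi$ is not $j$-stable, replace that
class by one of its cuts of lower energy.

\item \emph{Merge.} Otherwise $\pi\leq\mu^j$, so some class $S$ of $\mu^j$ is
the union of two or more classes of $\pi$. Replace them by the $j$-stable node
$S$.
\end{itemize}

By i), the move gives a different cut whose energy is at most $\omega^j(\pi)$.
Hence, if $\omega^j$ has exactly one minimizer on $\Pi(E)$, it is $\mu^j$. In
the other case allowed by ii), $E$ is $j$-stable and $\pi^{j*}=\{E\}=\mu^j$.
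\end{proof}

This completes the ``if'' part of the theorem of \cite{SK}. Axiom ii) was used
at the summit $E$ only, and axiom iii) only through its consequence
\begin{equation}
j\leq k\ \text{ and }\ S\text{ is $j$-stable}\quad\Rightarrow\quad
S\text{ is $k$-stable}. \label{persist}
\end{equation}
By repeating the moves one can dispense with ii) altogether.

\begin{corollary}
\label{ties}If $H$ has finitely many nodes, and i) and (\ref{persist}) hold,
then $\mu^j$ minimizes $\omega^j$ on $\Pi(E)$ for each $j$, and
$\mu^1\leq\dots\leq\mu^p$.
\end{corollary}

\begin{proof}
The ordering follows from (\ref{persist}). Start from any cut and split as long
as possible. The number of classes grows, so this ends, with all classes
$j$-stable. Each merge then keeps them $j$-stable and lowers their number,
until $\mu^j$ is reached. The energy has never increased.
\end{proof}

\section{The converse}

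\subsection{A counter-example}

Relation (\ref{chain}) does not force the given family to be climbing, even
under i) and ii). Let $E=\{a,b,c\}$, the nodes being the singletons,
$S=\{a,b\}$ and $E$. Give every non-empty set the energy $1$ at scales $1$ and
$2$, except that
\[
\omega^1(E)=\omega^2(E)=0,\qquad\omega^2(S)=3,
\]
and extend to partial partitions by addition. Then i) holds, each node has
exactly one minimizer at each scale, and $\pi^{1*}=\pi^{2*}=\{E\}$. But the cut
$\{\{a\},\{b\}\}$ of $S$ has energy $2$ at both scales, while the energy of $S$
goes from $1$ to $3$. So iii) fails.

\subsection{The sequences produced by climbing energies}

The equivalence becomes true when it bears on the cuts: a sequence of cuts is
increasing if and only if it is the sequence of minimum cuts of \emph{some}
climbing family. More precisely:

\begin{theorem}
\label{converse}Let $\gamma^1,\dots,\gamma^p$ be arbitrary cuts of $E$. There
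is a family of energies, defined on all partial partitions, which satisfies i)
and ii), has minimum cuts $\pi^{j*}=\gamma^j$, and is climbing if and only if
$\gamma^1\leq\dots\leq\gamma^p$.
\end{theorem}

\begin{proof}
The \emph{trace} of $\gamma^j$ on a set $A$ consists of the non-empty sets
$C\cap A$, $C\in\gamma^j$. Put $\omega^j(\sigma)=0$ if $\sigma$ is the trace of
$\gamma^j$ on the support of $\sigma$. Otherwise put $\omega^j(\sigma)=2$ if
$\sigma$ has one class, and $\omega^j(\sigma)=1$ if it has more.

The trace of $\gamma^j$ on a node is a cut of that node, and the only one of
energy $0$. This gives ii), and $\pi^{j*}=\gamma^j$.

In i) we may suppose $\sigma\neq\tau$ and $\rho\neq\varnothing$. If
$\omega^j(\sigma)\leq\omega^j(\tau)$, then $\tau$ is not a trace of $\gamma^j$,
hence neither is $\tau\sqcup\rho$. As $\sigma\sqcup\rho$ has at least two
classes, $\omega^j(\sigma\sqcup\rho)\leq1\leq\omega^j(\tau\sqcup\rho)$.

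Suppose that the $\gamma^j$ increase. In iii) we may take $\sigma\neq\{S\}$,
and then $\omega^j(S)\leq\omega^j(\sigma)\leq1$ forces $\omega^j(S)=0$. So $S$
lies in a class of $\gamma^j$, hence in a class of $\gamma^k$, and
$\omega^k(S)=0\leq\omega^k(\sigma)$. Thus the family is climbing. The reverse
implication is Theorem \ref{main}.
\end{proof}

In particular, any two incomparable cuts are the minimum cuts of energies which
satisfy i) and ii). One may take $\{\{a,b\},\{c\},\{d\}\}$ and
$\{\{a\},\{b\},\{c,d\}\}$ in the balanced binary hierarchy on four points. The
existence of such a pair is what the ``only if'' argument of \cite{SK} sets out
to show, by a computation of areas and lengths.

\subsection{The exact condition on a given family}

When the energies are prescribed, an equivalence is recovered by looking at all
nodes, and not at the summit alone.

\begin{proposition}
Assume i) and ii). Then $\pi^{j*}(S)\leq\pi^{k*}(S)$ for all nodes $S$ and all
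$j\leq k$ if and only if (\ref{persist}) holds.
\end{proposition}

\begin{proof}
Under (\ref{persist}), the proof of Theorem \ref{main} applies with $S$ in
place of $E$. Conversely, if $S$ is $j$-stable, then
$\{S\}=\pi^{j*}(S)\leq\pi^{k*}(S)$. So $\pi^{k*}(S)=\{S\}$, and $S$ is
$k$-stable.
\end{proof}

\section{Energies with ties}

In this section $E$ is finite and the leaves are the singletons.

\subsection{Additive energies}

Let $\omega^j=D+\lambda^jC$, where $D$ and $C$ are additive energies,
$0\leq\lambda^1\leq\dots\leq\lambda^p$, and $C(S)\leq C(\sigma)$ for every cut
$\sigma$ of a node $S$. Additivity gives i). The difference
$\omega^j(\sigma)-\omega^j(S)$ does not decrease with $j$, which gives iii).
Corollary \ref{ties} then yields Guigues' increasing sequence of minimizers
\cite{GCL}, with no perturbation of the energy to secure uniqueness.

\subsection{Composition by supremum}

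The constrained connectivity of P.~Soille \cite{So} is expressed in \cite{SK}
as follows. Take a real function $f$ on $E$ and thresholds
$0\leq t^1\leq\dots\leq t^p$. A set has energy $0$ at scale $j$ if
$\max f-\min f\leq t^j$ on it, and energy $1$ otherwise. A partial partition
receives the largest energy of its classes, so that i) holds.

As it stands, this family may violate both other axioms. On the three-point
hierarchy of Section 5.1, let $f$ take the values $0,1,2$ at $a,b,c$, and let
$t^1=0$, $t^2=1$. The energy of $\{S,\{c\}\}$ falls from $1$ to $0$ while that
of $E$ stays at $1$, against iii). At scale $2$ this cut ties with the cut into
singletons, against ii).

However, the cut of any node into singletons has energy $0$. The $j$-stable
nodes are therefore those of energy $0$, and (\ref{persist}) holds. Corollary
\ref{ties} applies directly, and $\mu^j$ consists of the largest nodes on which
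$f$ varies by at most $t^j$.

\section{Conclusion}

Each climbing axiom has one task. Scale increasingness orders the cuts $\mu^j$,
$h$-increasingness provides every other cut with a rival at least as good, and
single minimum cutting identifies $\mu^j$ with $\pi^{j*}$.

\end{document}
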